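# Asymptotically exact streaming algorithms for tours and Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm is asymptotically exact if it uses polylogarithmic memory and its approximation ratio tends to one along an infinite stream. We show that no such algorithm exists for the length of the shortest traveling salesman tour in the plane, even if the points are distinct and every fixed prefix becomes negligible. The reason is that error $\varepsilon$ requires $(\log n)^{\Omega(\log(1/\varepsilon))}$ bits, so the exponent of the logarithm must grow with the precision. The Euclidean Steiner tree does have an asymptotically exact algorithm, and its optimal rate of convergence is $(\log\log n)^{-1+o(1)}$. For both problems we prove a space lower bound of $2^{\tilde\Omega(1/\varepsilon)}$ that also holds with many passes. This gives a negative answer to the question of Czumaj, Jiang, Krauthgamer and Veselý whether $\operatorname{poly}(\varepsilon^{-1}\log\Delta)$ space suffices for Steiner trees in $[\Delta]^2$. All lower bounds are unconditional and use only insertions.

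## 1 Introduction

Most streaming algorithms receive their error parameter $\varepsilon$ before they see any data, and the guarantee stays the same however long the stream runs. Heinrich, Munteanu and Sohler [10] asked for algorithms whose error vanishes as the stream grows. They gave such algorithms for the second frequency moment and, under growth conditions, for clustering and regression. They also proved impossibility results, for instance for distinct elements and $k$-center.

These impossibility results have a common cause. The adversary continues the stream with items that carry no new information, until the algorithm is forced to solve an early prefix exactly. This leaves open whether the model is more demanding than ordinary approximation when the data keep coming and the past becomes irrelevant. It also leaves open whether errors like $1/\log n$ are always attainable when convergence is possible. We study these questions for the traveling salesman problem, which is among the motivating examples in [10], and for Steiner trees.

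**The model.** A tour or a tree does not fit into memory. As for the frequency moments in [10], the task is to estimate a value.

**Definition 1** ([10]). A one-pass algorithm is *asymptotically exact* if it uses $\log^{O(1)}n$ bits on the first $n$ items and, for every infinite input stream, the ratio of its estimate to the current optimum tends to one with probability at least $1-\delta$.

To exclude uninformative continuations we restrict the input.

**Definition 2.** A stream $p_1,p_2,\ldots$ is *admissible* if its items are distinct points of $\mathbb Z^2$ and $\|p_n\|_\infty\le n^2$ for all $n$.

On an admissible stream, connecting the first $n$ points costs $\Omega(n)$, whereas the first $n_1$ of them affect this cost by only $O(n_1^3)$. An algorithm may therefore forget the past and restart with higher precision. For the minimum spanning tree, restarting the algorithm of Frahling, Indyk and Sohler [8] gives error $\log^{-c}n$ for any constant $c$.

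**Our results.** We consider two problems whose optima are within a factor of two of the minimum spanning tree.

**Problem 1** (*traveling salesman, TSP*). Given a stream of points in the plane, estimate the length of a shortest closed tour through them.

Arora [1] gave a $(1+\varepsilon)$-approximation in time $n(\log n)^{O(1/\varepsilon)}$. Rao and Smith [15] removed $\varepsilon$ from the exponent of the logarithm, and time $2^{O(1/\varepsilon)}n\log n$ was obtained in [11]. Sohler [18] asked how well the tour length can be approximated in polylogarithmic space. Streaming lower bounds are known for tours in graph metrics [5] and for spanning trees in dimension $\Omega(\log n)$ [4], but these constructions do not apply in the plane.

We show that the improvement of Rao and Smith has no counterpart for streaming memory. For every $k\ge2$, error $1/(2000k3^k)$ on points from $[\Delta]^2$ requires $\Omega(\log^k\Delta)$ bits (Theorem 8). Hence no algorithm uses $f(\varepsilon)\log^{O(1)}\Delta$ space, whatever the function $f$, and there is no asymptotically exact algorithm even for admissible streams (Corollary 11). In the proof, Alice stores $\binom Lk$ bits in the parities of points on a line with $L$ length scales. Bob reads any one of them by adding points at only $k$ scales.

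**Problem 2** (*Steiner tree*). Given a stream of points in the plane, estimate the length of a shortest connected network that contains them.

Czumaj, Jiang, Krauthgamer and Veselý [6] state as their main open problem whether a $(1+\varepsilon)$-approximation is possible in $\operatorname{poly}(\varepsilon^{-1}\log\Delta)$ space, as it is for spanning trees. We show that it is not. An algorithm with $p$ passes and $s$ bits needs $ps\ge 2^{\tilde\Omega(1/\varepsilon)}$, and an inverse polylogarithmic error can require nearly linear space (Theorem 15). The same holds for tours (Theorem 19).

For Steiner trees the exponent is optimal up to factors of $\log(1/\varepsilon)$, since $2^{O(1/\varepsilon)}\log^{O(1)}\Delta$ bits suffice (Theorem 12). Thus the best error of an asymptotically exact algorithm is $1/\log\log n$, up to a power of $\log\log\log n$ (Corollary 18).

The second lower bound uses several known ideas. Dense rows of terminals and square gadgets come from the NP-hardness proof of Garey, Graham and Johnson [9]. Bartlmae [3] developed them into a framework of *cables* for conditional lower bounds on running time. The communication problem combines Shamir's secret sharing [16], iterated along a tree as in [14], with Sherstov's pattern matrix method [17]. Our contribution there is a layout that passes information across many length scales while the total length grows only linearly in their number.

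Section 2 collects tools. Section 3 treats tours, Section 4 treats Steiner trees and the exponential lower bounds, and Section 5 concludes. One geometric lemma is proved in the appendix.

## 2 Preliminaries

We write $\mathrm{OPT}(P)$ for the optimum of the problem under discussion. A *$(1\pm\varepsilon)$-estimator* reads at least two distinct points from $[\Delta]^2$ and returns a value in $(1\pm\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. Our lower bounds come from communication complexity, so they also hold for nonuniform estimators.

In the *augmented indexing* problem Alice has $\sigma\in\{0,1\}^M$. Bob has an index $i$ and all bits $\sigma_j$ with $j>i$. He must find $\sigma_i$ from a single message.

**Theorem 3** ([2, 13]). *Augmented indexing with error probability $1/3$ requires $\Omega(M)$ bits.*

**Theorem 4** ([8]). *The weight of a minimum spanning tree can be estimated within $1\pm\varepsilon$, with high probability, in one pass and $\operatorname{poly}(\varepsilon^{-1}\log\Delta)$ space.*

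We describe hard instances by graphs and convert them to points afterwards. A finite multiset $X$ of segments is regarded as a multigraph on their endpoints, and $|X|$ is its total length. A multigraph is *feasible* if it is connected and, in the case of TSP, all its degrees are even.

**Definition 5.** A *layered graph* $\Gamma$ is the multiset sum of at most five finite sets $\Gamma_j$ of unit edges of the integer grid. A *completion* is a finite multiset $X$ of segments such that $\Gamma+X$ is feasible after the edges of $\Gamma$ are subdivided at the endpoints of $X$. It is *plain* if no subdivision is needed.

**Lemma 6.** *Let $0<\gamma<1$. One can assign to each layer a point set $P_j$, depending only on $j$, $\Gamma_j$ and $\gamma$, with the following properties. The sets are disjoint, lie within distance one of $\Gamma$ on a lattice of mesh $\Theta(\gamma^4)$, and contain $O(|\Gamma|/\gamma^3)$ points. Each $P_j$ is a union of sets determined by the single edges of $\Gamma_j$. The union $P$ of the $P_j$ satisfies*
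$$\Big(1-\frac{\gamma}{10}\Big)\inf_{X}\big(|\Gamma|+|X|\big)\le \mathrm{OPT}(P)\le\Big(1+\frac\gamma{10}\Big)\inf_{X\text{ plain}}\big(|\Gamma|+|X|\big),$$
*where $X$ ranges over completions.*

The proof is in the appendix. A version for Steiner trees on separated cables appears in [3]. We use the lemma as follows. Suppose a number $W$ is known such that either some plain completion has $|\Gamma|+|X|\le W$, or all completions have $|\Gamma|+|X|\ge(1+\gamma)W$. Then a $(1\pm\gamma/10)$-estimate of $\mathrm{OPT}(P)$ tells which case holds.

The next lemma transfers lower bounds to infinite streams. It is needed because Definition 1 allows the speed of convergence to depend on the stream.

**Lemma 7.** *Suppose that for all large $\Delta$, one-pass $(1\pm2\varepsilon_\Delta)$-estimators need $s_\Delta=\omega(\log\Delta)$ bits, where $1/\Delta\le\varepsilon_\Delta\le1/4$. Let $\mathcal A$ use $o(s_\Delta)$ bits on the first $\Delta^4$ points of admissible streams. Then there is an admissible stream on which, with probability one, for infinitely many $\Delta$ the relative error of $\mathcal A$ exceeds $\varepsilon_\Delta$ at some time $n\in[\Delta^3,\Delta^4]$.*

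*Proof.* By Yao's principle there is a distribution $\mu_\Delta$ on which every algorithm with fewer than $s_\Delta$ bits fails with probability at least $1/3$. We build a random stream in blocks, starting with the origin. Choose the next $\Delta$ larger than the number of points, the coordinates and the optimum of every possible outcome of the earlier blocks. Append a row of $\Delta^3$ consecutive lattice points, going right from a rightmost earlier point. Then append an independent sample of $\mu_\Delta$, scaled by $\Delta^5$ and translated so that its first point continues the row.

This stream is admissible. The scaled sample has optimum at least $\Delta^5$, and the earlier points change it by $O(\Delta^3)$. So error at most $\varepsilon_\Delta$ at the end of the block gives a $(1\pm2\varepsilon_\Delta)$-estimate for the sample. Conditioned on the past, $\mathcal A$ can be simulated on the sample with $o(s_\Delta)$ bits, including the translation vector. It therefore fails in each block with conditional probability at least $1/3$, and hence infinitely often almost surely. By Fubini's theorem this holds for some fixed stream. ∎

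## 3 The traveling salesman problem

A tour that covers a connected graph pays for the graph and for a pairing of its odd vertices [7]. If odd vertices are spaced evenly along a curve, the two ways of pairing neighbors cost almost the same. Such a curve transports parity nearly for free, and we call it a conductor. Bob will use conductors to sum selected bits of Alice. If the sum is odd, the tour must carry one unit of parity across a long distance at full cost.

**Theorem 8.** *Fix an integer $k\ge2$ and let $\varepsilon_k=1/(2000k3^k)$. Every one-pass $(1\pm\varepsilon_k)$-estimator for TSP uses $\Omega(\log^k\Delta)$ bits.*

Consider the complete ternary tree of depth $L$, whose nodes are strings over $\{0,1,2\}$. The root corresponds to the interval of the horizontal axis from $s=0$ to $t=2\cdot3^L$. The children of a node trisect its interval from left to right. A leaf $z=z_1\cdots z_L$ has length two, and we call its left half its *bridge*.

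For $J\subseteq[L]$ let $B_J$ be the set of bridges of those leaves with $z_j=0$ for all $j\in J$. Order the $k$-subsets of $[L]$ by setting $J\prec I$ if the largest element of the symmetric difference $I\triangle J$ belongs to $I$. This is a total order.

Now fix a $k$-subset $I$. A node of depth $i-1$ with $i\in I$ is a *gate*. A leaf is *dead* if $z_i=2$ for some $i\in I$, and *live* otherwise. The following unit edges are *conducting*.

* The bridge of each dead leaf and the right half of each live leaf.
* The edges of two arcs at each gate. Let the gate have length $\ell$ and children $[A,B]$, $[B,C]$, $[C,D]$. The upper arc goes from $A$ up to height $\ell$, then right, then down to $C$. The lower arc goes from $B$ down to height $-\ell$, then right, then up to $D$.

The number $w$ of conducting edges satisfies $3^L\le w\le12k3^L$. A *conductor* is a connected component of the graph formed by these edges and the integer points of $[s,t]$. There are at most $3^L+1$ conductors.

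Write $[p]$ for the conductor containing $p$. For a set $B$ of bridges, let $\partial B$ be the formal sum over $\mathbb F_2$ of $[p]$ over all endpoints $p$ of its bridges. The map $\partial$ is linear with respect to symmetric difference.

**Lemma 9.** *We have $\partial B_I=[s]+[t]$, and $\partial B_J=0$ for all $J\prec I$.*

*Proof.* For a node $u$, let $e_u$ be the sum of the conductors at the two ends of its interval. The bridge of a live leaf $z$ contributes $e_z$, and the bridge of a dead leaf contributes zero. We always have $e_u=e_{u0}+e_{u1}+e_{u2}$. At a gate we also have $[A]=[C]$ and $[B]=[D]$, and thus $e_u=e_{u0}=e_{u1}$.

Let $Z_u$ be the set of leaves $z$ below $u$ with $z_i=0$ for all $i\in I$ greater than the depth of $u$. Induction from the leaves gives $\sum_{z\in Z_u}e_z=e_u$. At the root this is the first claim.

For the second claim let $i=\max(I\triangle J)\in I$. The sets $I$ and $J$ agree above $i$. So the live leaves with a bridge in $B_J$ form a disjoint union of sets $Z_{u0}\cup Z_{u1}$ for certain gates $u$ of depth $i-1$. Each such set contributes $e_{u0}+e_{u1}=0$. ∎

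Next we show that $s$ and $t$ stay far apart even if travel along conductors is free.

**Lemma 10.** *There is a $1$-Lipschitz function $\varphi$ on the union of $[s,t]$ and the arcs that is constant on each conductor and satisfies $\varphi(t)-\varphi(s)=3^{L-k}$.*

*Proof.* Let $\varphi$ be continuous on $[s,t]$ and constant on the conducting half of each leaf $z$. On the other half give it slope $(-1)^{|\{i\in I:z_i=1\}|}$. The increments over the three children of a node have the form $(d,-d,d)$ at a gate and $(d,d,d)$ elsewhere. Hence the total increment is $3^{L-k}$, and $\varphi$ has the same value at both feet of an arc. Give the whole arc this value.

Regard a point of the axis as an arc of height zero. We claim that the distance between two arcs on the same side of the axis is at least the smallest distance between their feet. Their base intervals are nested or have disjoint interiors, and the latter case is immediate. In the nested case, let the outer arc have height $\ell$. The claim is clear for its vertical parts. The inner arc has height at most $\ell/3$, so its distance to the horizontal part is at least $2\ell/3$, which is the width of the outer arc.

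Since $\varphi$ is $1$-Lipschitz on the axis, it is well defined and $1$-Lipschitz on each side. A segment between the two sides crosses $[s,t]$, which gives the bound for all pairs of points. ∎

*Proof (of Theorem 8).* We reduce from augmented indexing with $M=\binom Lk$. Alice has a bit $\sigma_J$ for each $k$-subset $J$. Bob has $I$ and the bits $\sigma_J$ for $J\succ I$.

Let $g=48k3^k+1$, which is odd. Divide every unit edge into $g$ pieces, numbered consecutively. We define five layers on this finer grid.

* $\Gamma_1=\Gamma_2$ is the union of $[s,t]$ and the conducting edges.
* $\Gamma_3$ consists of the pieces $2,4,\ldots,g-1$ of each conducting edge.
* $\Gamma_4$ is the symmetric difference of all $B_J$ with $\sigma_J=1$.
* $\Gamma_5$ is the symmetric difference of all $B_J$ with $\sigma_J=1$ and $J\succ I$.

Alice knows $\Gamma_4$, and Bob knows the other layers. The sum $\Gamma$ is connected. Its odd vertices are the $(g-1)w$ subdivision points of conducting edges, together with the set $T_0$ of endpoints of bridges in $\Gamma_4\triangle\Gamma_5$. By Lemma 9,
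$$\partial(\Gamma_4\triangle\Gamma_5)=\sigma_I\,([s]+[t]).$$

Suppose $\sigma_I=0$. Each conductor contains an even number of points of $T_0$. So some set $F$ of conducting edges has exactly $T_0$ as its odd vertices. Take the odd-numbered pieces of the edges in $F$ and the even-numbered pieces of all other conducting edges. This is a plain completion with
$$|X|\le \frac w2+\frac w{2g}.$$

Suppose $\sigma_I=1$, and let $X$ be any completion. It has the same odd vertices as $\Gamma$, so it contains edge-disjoint paths that pair them up. View each pair as an edge between conductors. In the resulting multigraph, exactly $[s]$ and $[t]$ have odd degree. Hence at most $3^L\le w$ of the pairs form a path from $[s]$ to $[t]$. By Lemma 10 their distances sum to at least $3^{L-k}$. Every other pair has distance at least $1/g$. Therefore
$$|X|\ge3^{L-k}+\frac1g\Big(\frac{(g-1)w}2-w\Big)=3^{L-k}+\frac w2-\frac{3w}{2g}.$$

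The two bounds differ by $3^{L-k}-2w/g\ge3^{L-k}/2$. Moreover $W=|\Gamma|+w/2+w/(2g)$ is at most $8w\le96k3^L$. After scaling by $g$, Lemma 6 applies with $\gamma=1/(200k3^k)=10\varepsilon_k$.

Alice inserts $P_4$ and sends the memory state together with the number of her bridges. Bob inserts the remaining points, computes $W$ and recovers $\sigma_I$. By Theorem 3 the memory has $\Omega(\binom Lk)-O(L)$ bits. After scaling and translation the points lie in $[\Delta]^2$ with $\Delta=2^{O(k)}3^L$, so we may take $L=\log_3\Delta-O(k)$. ∎

Applying Lemma 7 with $k=c+1$ gives the result for infinite streams.

**Corollary 11.** *There is no asymptotically exact streaming algorithm for TSP. More precisely, let $c\ge1$ be an integer and let an algorithm use $O(\log^cn)$ bits. Then on some admissible stream, with probability one, its relative error exceeds $\varepsilon_{c+1}/2$ infinitely often.*

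## 4 Steiner trees

Steiner trees have no parity constraints, and distant length scales can be treated separately. We first use this to obtain an algorithm. Then we show that its slow convergence is unavoidable.

**Theorem 12.** *The Steiner tree problem has a one-pass $(1\pm\varepsilon)$-estimator with $2^{O(1/\varepsilon)}\log^{O(1)}\Delta$ bits. On admissible streams it has an asymptotically exact algorithm with error $O(1/\log\log n)$.*

We use random shifts as in [1] and sample grid cells as in [8]. Let $S=\mathrm{OPT}(P)$. For a scale $r=2^i$ with $i\in\mathbb Z$, the *block* of an input point is the closed square of $3\times3$ cells of the $r$-grid centered on the point's cell. Let $N_r$ be the union of all blocks. It contains every point within $\ell_\infty$-distance $r$ of $P$. Each point of a block is within Euclidean distance $3r$ of the block's input point.

For $A\subseteq B$, let $\operatorname{con}(A,B)$ be the infimum length of a finite union of segments $X\subseteq B$ such that points of $A$ that are connected in $B$ are also connected in $A\cup X$. Fix an integer $w=\Theta(1/\varepsilon)$, choose $a\in\{0,\ldots,w-1\}$ uniformly, and put $r_j=2^{jw-a-3}$ for $j\ge0$.

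**Lemma 13.** *We have $\mathbb E\,\big|S-\sum_j\operatorname{con}(N_{r_j},N_{r_{j+1}})\big|\le12S/w$. The terms with $r_j\ge S$ are zero.*

*Proof.* For $r\ge S$ the set $N_r$ is connected, which gives the second claim. Let $T$ be an optimal tree, and let $k_r$ count the components of $T\cap N_r$ that contain input points. If $k_r\ge2$, each of them reaches the boundary of $N_r$. It then has length at least $r/2$ in the zone of points whose $\ell_\infty$-distance to $P$ lies in $(r/2,r)$. These zones are disjoint, so $\sum_rr(k_r-1)\le2S$. Hence $E=\sum_jr_j(k_{r_j}-1)$ has expectation at most $2S/w$. We show that the error is at most $6E$.

Put $r=r_j$ and $R=r_{j+1}$. Start with the closure $X$ of $T\cap(N_R\setminus N_r)$. While $X$ is not feasible for $\operatorname{con}(N_r,N_R)$, there are two input points with intersecting $R$-blocks that are not connected in $N_r\cup X$. Join them inside $N_R$ at cost at most $6R$. This happens at most $k_R-1$ times. Summing over $j$ gives $\sum_j\operatorname{con}(N_{r_j},N_{r_{j+1}})\le S+6E$.

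Conversely, let $X_j$ be feasible for $\operatorname{con}(N_r,N_R)$. Take a spanning forest of the incidence graph between the components of $X_j$ and those of $N_r$. Discard the components of $X_j$ of degree at most one. Since $N_r$ has at most $k_r$ components, at most $2(k_r-1)$ incidences remain. For each, add a segment of length at most $3r$ from a common point to an input point in that component of $N_r$. The blocks at scale $r_0\le1/8$ are disjoint. So by induction, the segments of stages $0,\ldots,j$ connect all input points that are connected in $N_{r_{j+1}}$. Thus $S\le\sum_j|X_j|+6E$. ∎

We now split one term into local parts. Let $A=N_r$ and $B=N_R$, where $R=2^wr$. Put $u=w2^w\lceil\log\Delta\rceil$. Let $G$ be the lines of a grid of mesh $D=uR$, shifted in each direction by a uniform multiple of $R$. For a closed cell $Q$ of $G$ define
$$A_Q=\big(A\cup(G\cap B)\big)\cap Q,\qquad c_Q=\operatorname{con}(A_Q,B\cap Q).$$

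**Lemma 14.** *If $r\le8S$, then $\mathbb E\,\big|\operatorname{con}(A,B)-\sum_Qc_Q\big|=O\big(S/(w\log\Delta)\big)$.*

*Proof.* The set $B$ consists of $O(S/R+1)$ cells of the $R$-grid. Let $\nu$ of them touch $G$. Then $\mathbb E[R\nu]=O((S+R)/u)=O(S/(w\log\Delta))$, so it suffices to bound the error by $O(R\nu)$.

Solutions for all cells $Q$, together with $G\cap B$, are feasible for $\operatorname{con}(A,B)$. The set $G\cap B$ has length $O(R\nu)$.

Conversely, let $X$ be feasible for $\operatorname{con}(A,B)$. Call a component of $A_Q\cup(X\cap Q)$ that meets $A_Q$ a *class*. A class that avoids the boundary of $Q$ is a full component of $A\cup X$. So each component of $B\cap Q$ has at most one such class. Over all $Q$, only $O(\nu)$ classes touch the boundary.

Every point of $B\cap Q$ reaches $A_Q$ inside $B\cap Q$ within distance $3R$: walk towards the input point of its block, and stop at the boundary of $Q$ if necessary. Therefore, while a component of $B\cap Q$ has several classes, two of them can be joined at cost at most $6R$. After $O(\nu)$ such steps we have solutions for all cells. Parts of $X$ on $G$ lie in $A_Q$ and need not be paid for. ∎

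*Proof (of Theorem 12).* Assume first that we know a value $\hat S\in[S,8S]$. We use the $O(\log\Delta)$ scales $r_j\le\hat S$. By Lemmas 13 and 14, the sum of all $c_Q$ over these scales is $(1\pm O(1/w))S$ with probability $0.9$.

The *picture* of $Q$ records which $r$-cells within $\ell_\infty$-distance $2R$ of $Q$ contain input points. It has $O((u2^w)^2)$ bits and determines $c_Q$. Exhaustive search over a fine grid approximates $c_Q$ with negligible error in space polynomial in this size. Only $O(S/D+1)$ pictures are nonempty. Also $c_Q=O(D^2/r)=O(Du2^w)$, because the lines of the $r$-grid in $B\cap Q$ are feasible.

At each scale, select cells by a pairwise independent hash function with probability $\pi=\min\{1,\Theta(w^2u2^wD/\hat S)\}$. Maintain the nonempty pictures of the selected cells, and output the sum of their values $c_Q/\pi$. The variance is $O(\hat S/w^2)\sum c_Q=O(S^2/w^2)$. The expected number of stored pictures is $O(w^2u2^w)$ per scale. Chebyshev's and Markov's inequalities give the claimed error and space.

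To remove the assumption, run this for every power of two $\hat S=O(\Delta^2)$ and stop any copy that exceeds its space bound. Theorem 4 identifies a valid guess at the end, since the minimum spanning tree has weight between $S$ and $2S$. Taking medians reduces the failure probability to $\delta'$ at the cost of a factor $O(\log(1/\delta'))$.

For infinite streams we restart, as in the algorithm for $F_2$ in [10].

> **Algorithm 1:** Improving algorithm for Steiner trees
>
> **Input:** an admissible stream. Let $n_i=2^{2^i}$ for $i\ge 2$.
>
> 1. After $n_i$ points, start estimator $i$ for coordinates up to $n_{i+3}^2$, with error $1/i$ and failure probability $\delta/(i^2n_{i+3})$.
> 2. At times $n_{i+2}\le n<n_{i+3}$, report the output of estimator $i$.
> 3. At time $n_{i+3}$, discard it.

By a union bound, all reports are accurate with probability at least $1-\delta$. The ignored prefix changes the optimum by $O(n_i^3)=O(n^{3/4})$, while the optimum is $\Omega(n)$. So the error is $O(1/i)=O(1/\log\log n)$. At most three estimators are active, and each uses $2^{O(i)}=\log^{O(1)}n$ bits. ∎

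### 4.1 Lower bounds on Steiner trees

The algorithm inspects $\Theta(1/\varepsilon)$ consecutive scales at once. To show that this is necessary, we build an instance that evaluates a tree of small circuits, with one level of the tree at each scale.

**Theorem 15.** *Consider a $(1\pm\varepsilon)$-estimator for Steiner trees that uses $p$ passes and $s$ bits.*

1. *There is an absolute constant $c_0$ such that $ps\ge2^{1/(\varepsilon\log^{c_0}(1/\varepsilon))}$ for all small $\varepsilon$ and all $\Delta\ge2^{1/\varepsilon}$.*
2. *For every $\alpha>0$ there is a constant $c$ such that, for large $n$, error $\varepsilon=\log^{-c}n$ on at most $n$ points from $[n]^2$ requires $ps\ge n^{1-\alpha}$.*

**A labeling problem.** Let $K,t\ge1$, and let $q=2^b$ be the least power of two with $q\ge2Kt$. Fix a basis $\beta_1,\ldots,\beta_b$ of $\mathbb F=\mathbb F_q$ over $\mathbb F_2$. Take the complete binary tree of depth $H=Kb+1$, and let $Z$ be its set of nodes of depth $Kb$. For each $z\in Z$, Alice has $(a_{z,0},a_{z,1})\in\mathbb F^2$ and Bob has $(i_z,c_z)\in\{0,1\}\times\mathbb F$. Put $x_z=a_{z,i_z}+c_z$.

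A *label* is a polynomial $f(\xi)$ over $\mathbb F$ of degree at most $t$, so it has $r=(t+1)b$ bits. Its *secret* is the coefficient of $\xi^t$. A node with label $f$ imposes the following condition.

* At depth $d<Kb$, let $j=(d\bmod b)+1$. If $j<b$, the children have labels $f(\xi)$ and $f(\xi+\beta_j)$. If $j=b$, the children have secrets $f(0)$ and $f(\beta_b)$. The root also requires its own secret to be zero.
* At a node of $Z$, the labels of the children encode pairs $(a_0,a_1)$ and $(i,c)$, and the secret of $f$ is $a_i+c$.
* At the left child of $z\in Z$ the label encodes Alice's pair. At the right child it encodes Bob's pair.

Thus $b$ consecutive levels turn the $q$ values of a polynomial into $q$ new secrets. A node of depth $d$ has *weight* $2^{-d}$.

For $\sigma\in\{0,1\}$, give the root the secret $\sigma$ and generate labels down to $Z$ by the first rule, choosing all free coefficients uniformly. Let $D_\sigma$ be the distribution of the vector of secrets at $Z$. Let $\mu_\sigma$ be the input distribution obtained by drawing $x$ from $D_\sigma$ and then uniform inputs consistent with $x$.

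**Lemma 16.** *Under $\mu_0$, some labeling satisfies all conditions. Under $\mu_1$, every labeling violates conditions of total weight at least $1/4$. Distinguishing $\mu_0$ from $\mu_1$ with error $1/3$ requires $(t+1)^K/2-O(1)$ bits of communication, in any number of rounds.*

*Proof.* The first claim is clear. For the second, we may assume that the labeling has secret zero at the root. Compare it with the generating labeling along a random path from the root to $Z$. Each group of $b$ steps chooses a uniform evaluation point, and polynomials with different secrets agree in at most $t$ points. So with probability at least $1-Kt/q\ge1/2$, the path meets a violated condition or ends at a node $z$ whose secret differs from $x_z$. In the latter case the condition of $z$ or of one of its children is violated. The probability of the whole event is at most twice the violated weight.

For the third claim let $\kappa=(t+1)^K$. Any set of fewer than $\kappa$ coordinates of $x$ has a distribution that does not depend on the secret of the root. This follows by induction on $K$. At most $t$ of the $q$ subtrees at depth $b$ contain $(t+1)^{K-1}$ or more of these coordinates. Their secrets are independent and uniform. In the other subtrees, the observed coordinates are independent of the secrets by induction.

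Let $\chi_y$, for $y\in\mathbb F^Z$, be the additive characters of $\mathbb F^Z$. They take values $\pm1$. Put $\rho(y)=\mathbb E_{D_0}\chi_y-\mathbb E_{D_1}\chi_y$. Then $|\rho(y)|\le2$, and $\rho(y)=0$ if $y$ has fewer than $\kappa$ nonzero entries. For a rectangle $\mathcal X\times\mathcal Y$ of inputs and $i\in\{0,1\}^Z$, define
$$A(y,i)=\mathbb E_a\big[1_{\mathcal X}(a)\,\chi_y\big((a_{z,i_z})_z\big)\big],\qquad B(y,i)=\mathbb E_c\big[1_{\mathcal Y}(i,c)\,\chi_y(c)\big],$$
where the expectations are uniform. Expanding the densities gives
$$(\mu_0-\mu_1)(\mathcal X\times\mathcal Y)=\mathbb E_i\sum_y\rho(y)A(y,i)B(y,i).$$

Parseval's identity gives $\sum_yB(y,i)^2\le1$. The character of $a$ that occurs in $A(y,i)$ determines $y$ and the entries of $i$ on the support of $y$. So Parseval's identity also gives $\mathbb E_i\sum_{y:\rho(y)\ne0}A(y,i)^2\le2^{-\kappa}$. By Cauchy–Schwarz, every rectangle has $|\mu_0-\mu_1|\le2^{1-\kappa/2}$. A protocol with $\ell$ bits has at most $2^\ell$ rectangles, and hence $\ell\ge\kappa/2-O(1)$. ∎

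**Planar constraint systems.** We express the conditions by bipartite graphs of Boolean *variables* and *constraints*. A constraint demands that exactly one of its neighbors is true. Variables will have degree at most three. Write $V(x)$ for the set of constraints adjacent to a variable $x$.

A constraint of degree one forces a variable to be true, and one of degree two is a negation. A variable of degree three splits a wire. For given $x$ and $y$, the constraints
$$u+v+\bar x=1,\qquad u+v'+\bar y=1,\qquad v+v'+u'=1$$
have a unique solution, in which $u=x\wedge y$ and $u'=\neg(x\oplus y)$. Their graph is a hexagon with three pendant vertices, so we have planar AND and XOR gates. Three XOR gates replace a crossing [12]. Thus every circuit can be simulated by a plane system of polynomial size.

The condition of each node is checked by a circuit of size $r^{O(1)}$. We draw the corresponding system in a square *box*, with the output forced to be true. The label is held by $r$ *port variables*. Except at the root, these have degree two, and one of their edges leaves through the top of the box. That edge enters the parent's box from below and ends at a constraint of degree two.

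If all constraints in a box hold, the labels on the ports satisfy the condition of its node. Conversely, every labeling that satisfies all conditions extends to a solution of the whole system.

**Anchors and prices.** Insert a double negation into each edge with both ends in the box, and call the new constraints *spare*. Let $m=r^{O(1)}$ exceed the number of vertices in any box. The drawing cuts the box into faces, and any two adjacent faces have a spare constraint on their common boundary.

Order the faces $F_0,F_1,\ldots$ so that $F_0$ contains the left side of the box and every later face is adjacent to an earlier one. For $j\ge1$, choose a spare constraint $v_j$ between $F_j$ and an earlier face. These constraints are distinct. Let $v_0$ be the left side of the box, which we call *ground*.

The *anchor* of a variable $x$ in the box is $v_j$, where $F_j$ is the first face incident with $x$. Join $x$ to its anchor inside $F_j$. The drawing stays planar. Give $v_j$ rank $j$, and give all other constraints rank $m$. Both variables of $v_j$ touch a face earlier than $F_j$. So the anchor of $x$ has smaller rank than every constraint of $V(x)$ in the same box.

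A node of depth $d$ has *height* $h=H-d$. Put $\theta=1/1000$. Ground has *price* zero, and a constraint $v$ in a box of height $h$ has price
$$\lambda_v=\theta2^h\Big(1+\frac{\operatorname{rank}(v)}{100m}\Big).$$
For a variable $x$ in a box of height $h$, including a port variable, we get
$$\Lambda(x):=\sum_{v\in V(x)}\lambda_v\le4\theta2^h,\qquad \lambda_v\ge\lambda_{\operatorname{anchor}(x)}+\frac{\theta2^h}{100m}\quad\text{for all }v\in V(x).\tag{1}$$

**The layout.** Replace constraints of large degree by trees of maximum degree three. All degrees, counting anchor edges, are now at most four. So each box has an orthogonal drawing with the same embedding on a $U\times U$ grid, for a common even $U=m^{O(1)}$ [19]. By refining the grid and rerouting we may assume the following.

* The outgoing edges meet the top side at positions $2,4,\ldots,2r$. The incoming edges meet the bottom side at positions $1,\ldots,r$ and $U/2+1,\ldots,U/2+r$.
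* The drawing has no other contact with the boundary, except for anchor edges that end on the left side.
* At a variable with two constraints, the three edges form a T whose stem leads to a constraint of maximum price.

Scale each box of height $h$ by $2^h$, and place the boxes of its children side by side directly below it. The edges between boxes then match. The left sides of all boxes and the bottom line of the layout form a connected set. Together with its anchor edges, this set is the *ground cable*. The *cable* of a constraint consists of its tree and all its edges.

Different cables meet only at variables. At each variable $x$ we erase a short initial piece of every incident edge, which leaves one *tip* on each cable. Let $\lambda$ be the least price in $V(x)$. We place the tips as follows.

* If $|V(x)|=1$, the two tips have distance $\lambda$.
* If $|V(x)|=2$, with prices $\lambda\le\lambda'$, they form an isosceles triangle with its apex on the stem. The base is $1.1\lambda$ and the height is $\lambda'+(1-0.55\sqrt3)\lambda>\lambda'+0.04\lambda$.
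* If $|V(x)|=3$, they form a square of side $\Lambda(x)/(1+\sqrt3)>1.098\lambda$. In this case all three prices are at most $1.01\lambda$.

Give each tip the price of its cable. For every proper subset $Y$ of at least two tips at $x$,
$$\mathrm{OPT}(\text{all tips at }x)=\Lambda(x),\qquad \mathrm{OPT}(Y)\ge\sum_{v\in Y}\lambda_v-\min_{v\in Y}\lambda_v+\frac\lambda{50}.\tag{2}$$
Indeed, the Steiner length of the triangle is its height plus $\sqrt3/2$ times its base. The Steiner lengths of four and of three corners of a unit square are $1+\sqrt3$ and $\sqrt{2+\sqrt3}$, and $1.098\sqrt{2+\sqrt3}>2.12$. The bounds for pairs follow from the listed distances.

The cables also have the following *separation property*. Consider a disk of radius $2^h/8$ centered on the cable of a constraint from a box of height $h$. It meets only that box and the boxes of its children, where everything lies on a grid of mesh $2^{h-1}$. So it meets only grid edges at a single grid vertex. If it meets several cables, this vertex is a variable, and the disk meets at most four cables, all on their straight pieces at that variable.

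Let $\Gamma$ be the union of the cables, and let $\Lambda$ be the sum of all prices.

**Lemma 17.** *Under $\mu_0$, $\Gamma$ has a plain completion of length $\Lambda$. Under $\mu_1$, every completion has length at least $\Lambda+\theta2^H/(1600m)$.*

*Proof.* Given a solution of the system, join all tips at each true variable. The cost is $\Lambda$, because each constraint has exactly one true variable. By (1), every constraint is joined to a cable of smaller price. So all cables are connected to ground.

Now let $X$ be any completion. The incidence graph between cables and components of $X$ is connected. Root a spanning tree of it at the ground cable. Each component $F$ has a parent cable and a set $C(F)$ of child cables, and the sets $C(F)$ partition the constraints. We ignore components without children. Call $F$ *proper* if $C(F)=V(x)$ for some variable $x$. We claim that
$$|F|\ge\sum_{v\in C(F)}\lambda_v,\qquad\text{and}\qquad|F|\ge\Big(1+\frac1{400m}\Big)\sum_{v\in C(F)}\lambda_v\quad\text{if $F$ is not proper}.\tag{3}$$

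For $v\in C(F)$, let $B_v$ be a disk of radius $10\lambda_v$ around a point where $F$ meets the cable of $v$. Suppose first that $F$ leaves all these disks. Then it has length at least $10\lambda_v$ inside $B_v$. Among the disks containing a given point, take a largest one, say $B_v$. The other centers are within $20\lambda_v$ of its center, so by separation there are at most four such disks. Thus $|F|\ge2.5\sum_{v\in C(F)}\lambda_v$, which gives (3).

Otherwise $F$ lies in one of the disks. By separation it meets cables only on their straight pieces at one variable $x$, say in a box of height $h$. Let $Y$ be the set of tips of its parent and child cables. The straight pieces lie on different coordinate half-axes through $x$. So the nearest-point projection onto the convex hull of $Y$ sends each of these pieces to its tip. The projection does not increase length, and hence $|F|\ge\mathrm{OPT}(Y)$. There are three cases.

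* If $Y$ omits a tip, then by (2) $|F|$ exceeds $\sum_{v\in C(F)}\lambda_v$ by at least $\theta2^h/50$.
* If $Y$ contains all tips and the parent is the anchor, then $F$ is proper and $|F|\ge\Lambda(x)$.
* If $Y$ contains all tips and the parent is not the anchor, then by (1) the excess is at least $\theta2^h/(100m)$.

In all three cases $\sum_{v\in C(F)}\lambda_v\le\Lambda(x)\le4\theta2^h$, which proves (3).

For each proper $F$, set one variable $x$ with $V(x)=C(F)$ to true. Set all other variables to false. Since the sets $C(F)$ are disjoint, this satisfies every child constraint of a proper component. Read a labeling from the ports. A node of depth $d$ whose condition fails has a violated constraint in its box. That constraint has price at least $\theta2^{H-d}$ and is the child of a component that is not proper. By Lemma 16 these prices sum to at least $\theta2^H/4$. Summing (3) over all components finishes the proof. ∎

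*Proof (of Theorem 15).* Refine the integer grid by a factor $g=\Theta(m^2)$, and shorten each cable at its tips to the next grid point. The lower bound of Lemma 17 remains valid for the smaller cables. The upper bound increases by $O(m2^H/g)$, which is at most half the gap for a suitable $g$.

Each of the $H+1$ levels contributes $O(U^22^H)$ to $|\Gamma|+\Lambda$. So Lemma 6 applies with
$$\gamma=\Omega\Big(\frac1{HU^2m}\Big)=\frac1{K\,r^{O(1)}}.$$
The number of points and the value of $\Delta$ are at most $q^K(Kr)^{O(1)}$.

Only the interiors of the leaf boxes depend on the input. Alice inserts the nonpublic points of her leaf boxes, and Bob inserts the rest. She also sends her contribution to $|\Gamma|+\Lambda$, for which $O(Kb)$ bits give enough precision. Simulating the estimator takes $O(ps)$ further bits. For large $K$ and $\varepsilon\le\gamma/10$, Lemma 16 gives $ps=\Omega((t+1)^K)$.

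For the first statement take $t=1$. Then $\gamma=1/(K\log^{O(1)}K)$ and $\Delta=2^{O(K\log K)}$. So we can choose $K=\lceil2/(\varepsilon\log^{c_0}(1/\varepsilon))\rceil$ for a large constant $c_0$.

For the second statement take $t=K^C$ with an integer $C>1/\alpha$. The number of points and $\Delta$ are at most $K^{(C+1+o(1))K}$, the lower bound is $\Omega(K^{CK})$, and $\gamma=K^{-O(C)}$. Choose the largest $K$ for which the size bound is at most $n$, and note that $K\le\log n$. ∎

Put $\varepsilon_\Delta=1/\big(\log\log\Delta\,(\log\log\log\Delta)^{c_0+1}\big)$. For error $2\varepsilon_\Delta$, the first bound of Theorem 15 exceeds every power of $\log\Delta$. Lemma 7 now shows that Algorithm 1 has a nearly optimal rate.

**Corollary 18.** *For every Steiner tree algorithm with $\log^{O(1)}n$ bits there is an admissible stream on which, with probability one, the relative error is $\Omega\big(1/(\log\log n\,(\log\log\log n)^{c_0+1})\big)$ for infinitely many $n$.*

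### 4.2 Modifications for tours

The construction carries over to TSP once the cables are doubled and the tips are moved.

**Theorem 19.** *Both statements of Theorem 15 hold for TSP.*

*Proof.* Let $\Gamma$ consist of two copies of the cables. All its degrees are even, so every component of a completion is a closed walk. Hence the projection argument in Lemma 17 bounds $|F|$ from below by the length of a shortest tour through $Y$. It remains to place the tips so that (2) holds for tours.

For $|V(x)|=1$, use distance $\lambda/2$. For $|V(x)|=2$, use an isosceles triangle with base $2\lambda/3$ and legs $\lambda'/2+\lambda/6$. Its perimeter is $\lambda+\lambda'$, and the tours through two tips have lengths $4\lambda/3$ and $\lambda'+\lambda/3$. For $|V(x)|=3$, use a square of side $\Lambda(x)/4\ge3\lambda/4$. Tours through two and three corners then have length at least $1.5\lambda$ and $2.5\lambda$, respectively. The rest of the proof is unchanged. ∎

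## 5 Conclusion

Spanning trees, Steiner trees and tours have optima within constant factors of each other, but they behave differently on admissible streams with polylogarithmic memory. Spanning trees allow any inverse polylogarithmic error. For Steiner trees the best error is $(\log\log n)^{-1+o(1)}$. For tours the error cannot tend to zero. None of these bounds relies on a stream that stops supplying information.

For tours we have proved only lower bounds. Theorem 8 does not exclude polylogarithmic space for each fixed $\varepsilon$, and we have not determined whether its exponent $\Omega(\log(1/\varepsilon))$ is tight. Its proof is restricted to one pass, so it is also natural to ask whether a constant number of passes allows an exponent independent of $\varepsilon$.

## 6 Appendix

*Proof (of Lemma 6).* Let $N$ be a sufficiently large integer of order $1/\gamma$. Put $\eta=1/N$ and $\zeta=1/(N^3+1)$. Shift $\Gamma_j$ by $(j\eta,j\eta)$, and let $P_j$ consist of the points that cut its edges into *gaps* of length $\zeta$, including the endpoints. The coordinates of $P_j$ lie in $j\eta+\zeta\mathbb Z$. These cosets are distinct for $1\le j\le5$, so the sets are disjoint. The claims on their size and position follow.

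For the upper bound, take a plain completion. Replace each edge of $\Gamma$ by its shifted copy and two segments of length at most $8\eta$ to its old endpoints. The result is feasible and passes through $P$. So $\mathrm{OPT}(P)\le(1+16\eta)|\Gamma|+|X|$.

For the lower bound, let $T$ be an optimal solution for $P$, of length $\ell$. Consider an edge $e\in\Gamma_j$ from $(x,y)$ to $(x+1,y)$. Take the gaps of its shifted copy that meet the range $[x+6\eta,x+1]$ of abscissas. Let $R_e$ be the rectangle of points within vertical distance $\eta/3$ of these gaps. Treat vertical edges symmetrically. The rectangles of all edges in all layers are pairwise disjoint.

Call a gap *bad* if some cross-section of its rectangle through that gap misses $T$. Choose one such cross-section for every bad gap. Between two consecutive chosen cross-sections lies a point of $P$. The connected set $T$ must leave this part of the rectangle through one of the other two sides, so it has length at least $\eta/3$ there. Hence there are at most $|\Gamma|+3\ell/\eta$ bad gaps. Adding each of them twice gives a feasible multigraph $T'$ that meets every cross-section and satisfies
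$$|T'|\le(1+6\eta^2)\ell+2\eta^3|\Gamma|.$$

For every integer $i$, let $\psi$ map $[i,i+6\eta]$ to $i$, and map $[i+6\eta,i+1]$ affinely onto $[i,i+1]$. The map $(x,y)\mapsto(\psi(x),\psi(y))$ is piecewise affine with Lipschitz constant $1/(1-6\eta)$. Every point of an edge $e$ is the image of a full cross-section of $R_e$.

Since the rectangles are disjoint, the image of $T'$ covers every edge of $\Gamma$ with at least its multiplicity. After subdividing edges and deleting loops, this image is a feasible multigraph that contains a subdivision of $\Gamma$. Its remaining edges form a completion $X$ with
$$|\Gamma|+|X|\le\frac{(1+6\eta^2)\ell+2\eta^3|\Gamma|}{1-6\eta}.$$
Rearranging gives $\ell\ge(1-O(\eta))(|\Gamma|+|X|)$, as required. ∎
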